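\documentclass{article}
\usepackage{bm}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\x}{{\bm x}}
\newcommand{\y}{{\bm y}}
\newcommand{\Y}{{\bm Y}}
\newcommand{\p}{{\bm p}}
\newcommand{\q}{{\bm q}}
\newcommand{\uu}{{\bm u}}
\newcommand{\val}{\operatorname{val}}

\title{A Sharp Threshold for Approximating\\ Conditionally Optimal Bounds under Additive Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Each ordering of the samples determines a conditionally optimal (Buehler) lower confidence bound on the mean of a distribution on $[0,1]$. We determine how accurately this bound can be computed in polynomial time, at a fixed confidence level, when samples of $n$ i.i.d.\ observations are ordered by a statistic $\sum_i g_i(x_{(i)})$ with nondecreasing scores $g_i$. Such orders include the sample mean, trimmed means, quantiles, Anderson's bound and, on a finite support, both lexicographic orders. For every fixed $\epsilon>0$, a deterministic algorithm returns a valid bound within $\epsilon/\sqrt n$ of the optimum, in time polynomial in the sample size, the support size and the bit length of the input. Under the Exponential Time Hypothesis, no polynomial-time algorithm has error $o(1/\sqrt n)$. Unless $\mathrm P=\mathrm{NP}$, none has error $n^{-1/2-\delta}$ for any $\delta>0$. Both lower bounds hold already for nonnegative linear combinations of order statistics on equally spaced supports.
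\end{abstract}

\section{Preliminaries}

Let $\mathcal F$ be the set of distributions on a support $S$ of $m=M+1\geq2$ points
\begin{equation}
    0=S_0<S_1<\dots<S_M=1 .
\end{equation}
Write $d_j=S_j-S_{j-1}$ and $c=\max_j d_j$. The sample space $\Omega$ consists of the samples $\x$ of size $n$, each identified with its order statistics $x_{(1)}\leq\dots\leq x_{(n)}$. Observations are i.i.d., and $E[F]$ is the mean of $F$. A rational $\alpha\in(0,1)$ is fixed throughout, and implied constants may depend on it.

\begin{definition}
A statistic $T:\Omega\to\mathbb R$ induces the total preorder in which $\x\lesssim_T\y$ iff $T(\x)\leq T(\y)$. The \emph{upper set} of $\x$ is $\Omega(\x,T)=\{\y:T(\y)\geq T(\x)\}$. We call $T$ \emph{monotone} if it is nondecreasing in every order statistic.
\end{definition}

\begin{definition}
A bound $B:\Omega\to\mathbb R$ is \emph{valid} if $P_F[B(\Y)>E[F]]\leq\alpha$ for all $F\in\mathcal F$. It is \emph{consistent} with $T$ if $\x\lesssim_T\y$ implies $B(\x)\leq B(\y)$. The \emph{conditionally optimal bound} for $T$ is
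\begin{equation}
\label{eq:buehler}
    B_T^*(\x)=\beta(T(\x)),\qquad
    \beta(t)=\inf\{E[F]:F\in\mathcal F,\ P_F[T(\Y)\geq t]>\alpha\}.
\end{equation}
\end{definition}

The bound $B_T^*$ is valid, and it is the largest valid bound consistent with $T$. This goes back to Buehler~\cite{buehler}; see also~\cite{lloyd}. Learned-Miller and Bissias~\cite{lmb} developed the theory for means, and Bissias~\cite{bissias} extended it to preorders.

The difficulty is to evaluate Equation~\ref{eq:buehler}, a nonconvex program whose constraint is a sum over exponentially many samples. Bissias~\cite{bissias} gave a polynomial-time $(c+\epsilon)$-approximation on equally spaced supports when $T$ is a single order statistic, and a reduction of the support for the low lexicographic order. Phan and Learned-Miller~\cite{phanlm} compute valid relaxations by mixed-integer programming, and Li~\cite{li} certifies Buehler limits for system reliability. On a continuous support, Gaffke's bound, whose validity is due to Vlassis and Thomas~\cite{vt}, is conditionally optimal for the order it induces~\cite{blm}. For the sample mean, Equation~\ref{eq:buehler} is a classical extremal problem~\cite{meester}. We know of no earlier polynomial-time guarantee at the scale $\epsilon/\sqrt n$, and no hardness result, for either of the following classes.

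\subsection{Additive orders}

\begin{definition}
A statistic, and its preorder, is \emph{additive} if
\begin{equation}
    T(\y)=\sum_{i=1}^n g_i(y_{(i)})
\end{equation}
for nondecreasing \emph{scores} $g_i:S\to\mathbb R$. It is \emph{linear} if $g_i(s)=w_is$ with $w_i\geq0$.
\end{definition}

The sample mean, trimmed means, quantiles and Anderson's bound (used as an ordering in~\cite{ptl}) are linear. On an equally spaced support the low and high lexicographic orders of~\cite{bissias} are linear too, with $w_i=m^{n-i}$ and $w_i=m^{i-1}$. Sums $\sum_i g(y_i)$ with $g$ nondecreasing, such as monotone log-likelihood ratios, are additive. No smoothness is assumed, and the scores may vary over exponentially many scales.

An \emph{instance} consists of $S$, the table of values $g_i(S_j)$, and $\x$, all rational. Its bit length is denoted by $\mathcal N$, so $\mathcal N\geq nm$.

\subsection{Summary of results}

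For any monotone order, $B_T^*(\x)$ is within $O(1/\sqrt n)$ of a quantity that does not involve $\alpha$ (Proposition~\ref{prop:coarse}). To capture the effect of the confidence level, an approximation must therefore have error small compared with $1/\sqrt n$. Exhaustive search at this accuracy takes time exponential in $\min\{m,\sqrt n\}$. We prove the following.
\begin{itemize}
    \item For additive orders and every fixed $\epsilon>0$, a valid and consistent bound within $\epsilon/\sqrt n$ of $B_T^*$ can be computed in polynomial time (Theorem~\ref{thm:algorithm}). The error has no term involving $c$. The result extends to the support $[0,1]$ (Corollary~\ref{cor:continuous}).
    \item This accuracy is the best possible, even for linear orders. Error $o(1/\sqrt n)$ in polynomial time contradicts the Exponential Time Hypothesis (ETH), and error $n^{-1/2-\delta}$ implies $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:hard}).
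    \item For linear orders, a number of atoms depending only on $\epsilon$ and $\alpha$ suffices to come within $c+\epsilon/\sqrt n$ of the infimum in Equation~\ref{eq:buehler} (Theorem~\ref{thm:atoms}).
\end{itemize}
The exponent in our running time is polynomial in $1/\epsilon$. Under ETH it must grow as a power of $1/\epsilon$, but we do not determine the best power. The algorithm classifies the complexity of the problem and is not proposed as a practical routine. The lower bounds concern the class of linear orders, not any particular member such as the sample mean.

\section{Tail Coordinates}

For $j\in[M]$, which we call a \emph{level}, let $N_j(\y)=\#\{i:y_i\geq S_j\}$. A statistic is monotone iff it is nondecreasing in these counts. After subtracting a constant, an additive statistic takes the form
\begin{equation}
\label{eq:levels}
    T(\y)=\sum_{j=1}^M W_j(N_j(\y)),\qquad
    W_j(k)=\sum_{i>n-k}\bigl(g_i(S_j)-g_i(S_{j-1})\bigr),
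\end{equation}
where each $W_j$ is nondecreasing.

We place all distributions on one probability space. Let $U_1,\dots,U_n$ be i.i.d.\ uniform on $[0,1]$, and let $\mathcal P$ be the set of vectors $\p$ with $p_1\geq\dots\geq p_M\geq0$. Define $\Y_\p$ to be the sample with $N_j(\Y_\p)=\#\{i:U_i\leq p_j\}$. It is an i.i.d.\ sample from the distribution that gives $[S_j,1]$ probability $\min\{p_j,1\}$. The mean of that distribution is at most
\begin{equation}
    \mu(\p)=\sum_j d_jp_j,
\end{equation}
with equality when $p_1\leq1$. Writing $T_\p=T(\Y_\p)$, we have
\begin{equation}
    \beta(t)=\inf\{\mu(\p):\p\in\mathcal P,\ P[T_\p\geq t]>\alpha\}.
\end{equation}
For a scalar $\rho\geq0$, the vector $\p+\rho$ has $\rho$ added to every entry, so that $\mu(\p+\rho)=\mu(\p)+\rho$.

Let $G$ be the empirical distribution function of the $U_i$ on $[0,1]$, extended by $G(u)=u$ for $u>1$, and let $D(u)=G(u)-u$. For additive $T$,
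\begin{equation}
    T_\p=\sum_j V_j(G(p_j)),\qquad V_j(u)=W_j\bigl(\min\{n,\max\{0,\lfloor nu\rfloor\}\}\bigr).
\end{equation}
We use the Dvoretzky--Kiefer--Wolfowitz inequality in Massart's form~\cite{massart}:
\begin{equation}
\label{eq:dkw}
    P\bigl[\sup\nolimits_u|D(u)|>z\bigr]\leq2e^{-2nz^2}.
\end{equation}

\begin{proposition}
\label{prop:coarse}
Let $T$ be monotone, and let $\mu_0$ be the least sample mean in $\Omega(\x,T)$. Then
\begin{equation}
    -\sqrt{\frac{\ln(1/\alpha)}{2n}}\leq B_T^*(\x)-\mu_0\leq\sqrt{\frac{\ln(2/(1-\alpha))}{2n}} .
\end{equation}
\end{proposition}
\begin{proof}
If $P_F[\Omega(\x,T)]>\alpha$, then the sample mean reaches $\mu_0$ with probability greater than $\alpha$. Hoeffding's inequality gives the left side. For the right side, let $\y$ attain $\mu_0$ and put $p_j=N_j(\y)/n+z$. Then $\mu(\p)=\mu_0+z$, and $\Y_\p\in\Omega(\x,T)$ whenever $\sup|D|\leq z$. Apply Inequality~\ref{eq:dkw}.
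\end{proof}

\subsection{Discretization and stability}

\begin{definition}
\label{def:params}
Let $\eta\leq\min\{\alpha/8,\ \alpha\ln(1/\alpha)/10\}$ be the reciprocal of a positive integer. Put
\begin{equation}
    h=\frac{\eta}{\lceil\sqrt n\rceil},\qquad
    K=\Bigl\lceil\eta^{-1}\sqrt{2\ln(4/\eta)}\Bigr\rceil,\qquad
    \mathbb L=\{0,h,2h,\dots,1\}.
\end{equation}
Let $J$ be the least positive integer with $4Je^{-\eta^2J/192}\leq\eta/2$. The \emph{blocks} are $I_b=[(b-1)/J,b/J)$ for $1\leq b<J$, and $I_J=[1-1/J,\infty)$. The set of \emph{cells} is $\Gamma=[J]\times\{-K,\dots,K\}$.
\end{definition}

Note that $\eta^{-2}\leq J=O(\eta^{-2}\log(1/\eta))$, and that $\Gamma$ does not depend on $n$ or $m$. The next lemma, proved in the appendix, says that $G$ acts on each block almost as a translation.

\begin{lemma}
\label{lem:offsets}
Suppose that $3hJ\leq1$. On an event $\mathcal E$ of probability at least $1-\eta$, there are (random) integers $a_1,\dots,a_J\in[-K,K]$ such that, for all $b\in[J]$ and $u\in I_b$,
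\begin{equation}
\label{eq:offsets}
    G(u)\leq u+a_bh\leq G(u+3h)
    \qquad\text{and}\qquad
    u+Kh\leq G(u+2Kh).
\end{equation}
\end{lemma}

A small loss of probability can be recovered by a very small increase in the mean.

\begin{lemma}
\label{lem:stability}
Let $T$ be monotone and put $\rho=20\eta Kh/(\alpha\ln(1/\alpha))$. If $P[T_\p\geq t]\geq\alpha-3\eta$, then $P[T_{\p+\rho}\geq t]>\alpha$.
\end{lemma}
\begin{proof}
The vector $(U_{(1)},\dots,U_{(n)})$ is uniform on a simplex. Let $A$ be the compact subset of the simplex on which $T_\p\geq t$. Let $A'$ be the compact convex subset on which $\max_i|u_i-i/n|\leq Kh$. Since $G(U_{(i)})=i/n$ and $nh^2\geq\eta^2/4$, Inequality~\ref{eq:dkw} gives $P[A']\geq1-\eta$.

Put $s=10\eta/(\alpha\ln(1/\alpha))\leq1$. For $\uu\in A\cap A'$ and $\uu'\in A'$, the point $(1-s)\uu+s\uu'$ lies in the simplex and exceeds $\uu$ by at most $2sKh=\rho$ in each coordinate. At this point the counts of $\Y_{\p+\rho}$ are at least the counts of $\Y_\p$ at $\uu$, so $T_{\p+\rho}\geq t$. The multiplicative Brunn--Minkowski inequality now gives
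\begin{align*}
    P[T_{\p+\rho}\geq t]
    &\geq(\alpha-4\eta)^{1-s}(1-\eta)^s
    \geq(\alpha-4\eta)\alpha^{-s}\\
    &\geq(\alpha-4\eta)\bigl(1+s\ln(1/\alpha)\bigr)\geq\alpha+\eta .
\end{align*}
The second step uses $\alpha(1-\eta)\geq\alpha-4\eta$, and the last uses $\alpha-4\eta\geq\alpha/2$.
\end{proof}

We have $6h+\rho=O(\eta\sqrt{\log(1/\eta)}/\sqrt n)$. Given $\epsilon\in(0,1/2)$, we can therefore choose $\eta=\Theta(\epsilon/\sqrt{\log(1/\epsilon)})$, independently of $n$, so that
\begin{equation}
\label{eq:choice}
    6h+\rho\leq\frac{\epsilon}{\sqrt n},\qquad
    K=O\bigl(\epsilon^{-1}\log(1/\epsilon)\bigr),\qquad
    |\Gamma|=O\bigl(\epsilon^{-3}\log^3(1/\epsilon)\bigr).
\end{equation}
This choice is in force in Sections~\ref{sec:refine} and~\ref{sec:calc}.

\section{Refinements of $\mathcal F$}
\label{sec:refine}

\subsection{Small supports for linear orders}

For a single quantile, three support points suffice in Equation~\ref{eq:buehler}~\cite{bissias}. An approximate version holds for every linear order.

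\begin{theorem}
\label{thm:atoms}
Let $T$ be linear, $\x\in\Omega$ and $\epsilon\in(0,1/2)$. There is an $F\in\mathcal F$ with $O(\epsilon^{-3}\log^3(1/\epsilon))$ atoms such that $P_F[\Omega(\x,T)]>\alpha$ and
\begin{equation}
    E[F]\leq B_T^*(\x)+c+\epsilon/\sqrt n .
\end{equation}
\end{theorem}
\begin{proof}
Let $t=T(\x)$. Take $\p\in\mathcal P$ with $p_1\leq1$, $P[T_\p\geq t]>\alpha$ and $\mu(\p)\leq\beta(t)+h$. If $3hJ>1$, round $\p$ up to $\mathbb L$. This adds at most $h$ to the mean and leaves at most $1/h<3J$ atoms, which suffices.

Suppose that $3hJ\leq1$. A linear statistic is defined on every support, and $V_j=d_jV$ for a function $V$ that does not depend on the support. Define
\begin{equation}
    \phi(u)=\Bigl(u,\ \bigl(V(u+ah)\,\bm 1\{u\in I_b\}\bigr)_{(b,a)\in\Gamma}\Bigr)\in\mathbb R^{|\Gamma|+1}.
\end{equation}
By Carath\'eodory's theorem, $\sum_jd_j\phi(p_j)=\sum_l d_l'\phi(q_l)$ for at most $|\Gamma|+2$ points $q_1>q_2>\cdots$ and positive weights $d'_l$ summing to one. Regard $\q$ as a vector of tail probabilities on the support with gaps $d'_l$. Its mean is $\mu(\p)$. On $\mathcal E$, Lemma~\ref{lem:offsets} gives
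\begin{equation}
    T_{\q+3h}\geq\sum_b\sum_{l:\,q_l\in I_b}d'_lV(q_l+a_bh)=\sum_b\sum_{j:\,p_j\in I_b}d_jV(p_j+a_bh)\geq T_\p .
\end{equation}
By Lemma~\ref{lem:stability}, $P[T_{\q+3h+\rho}\geq t]>\alpha$. The corresponding distribution has at most $|\Gamma|+3$ atoms and mean at most $\beta(t)+4h+\rho$. Rounding its atoms up to $S$ does not decrease $T$ and adds at most $c$ to the mean.
\end{proof}

\subsection{A short list for additive orders}

The preceding argument moves the support points, which costs $c$ and requires linearity. For additive orders we instead build a short list of distributions on $S$ itself.

Fixing a few important items and rounding the rest is a standard approach to knapsack and multicriteria problems~\cite{frieze,py}. Related schemes for maximizing threshold probabilities appear in~\cite{ddd,liyuan}. Here we cannot round $T$ or relax the threshold $t$, because an arbitrarily small relative change in $t$ may change $\beta(t)$ by a constant. We therefore write $T$ as an optimistic value minus a sum of deficits. The optimistic value is maximized exactly and only the deficits are rounded. The rounding error is then repaid by eliminating a few large deficits, at levels that are cheap to raise.

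\begin{lemma}
\label{lem:list}
For additive $T$, one can compute in time $\mathcal N^{O(K^2|\Gamma|)}$ a list $\mathcal L\subset\mathcal P$ with the following property. For every $\p\in\mathcal P$ there is a $\q^+\in\mathcal L$ with
\begin{equation}
    \mu(\q^+)\leq\mu(\p)+6h\qquad\text{and}\qquad P[T_{\q^+}\geq T_\p]\geq1-\eta .
\end{equation}
\end{lemma}
\begin{proof}
Truncating $\p$ at $1$ and rounding it up to $\mathbb L$ does not decrease $T_\p$ and adds at most $h$ to $\mu(\p)$. So it suffices to treat $\p\in\mathcal P\cap\mathbb L^M$, with $5h$ in place of $6h$. If $3hJ>1$, there are at most $m^{1/h}\leq m^{3J}$ such vectors, and we list them all. Assume from now on that $3hJ\leq1$. Then $1/\eta\leq\lceil\sqrt n\rceil$, so $|\mathbb L|=O(n)$.

\emph{Construction.} For a cell $\gamma=(b,a)$, a level $j$ and $u\in\mathbb L$, define the \emph{deficit}
\begin{equation}
    \delta_\gamma(j,u)=\bigl(V_j(u+Kh)-V_j(u+ah)\bigr)\bm 1\{u\in I_b\}\geq0 .
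\end{equation}
Put $\delta_\gamma(\q)=\sum_j\delta_\gamma(j,q_j)$ and $\Psi(\q)=\sum_jV_j(q_j+Kh)$. A \emph{template} consists of the following data.
\begin{enumerate}
    \item A set $Z\subseteq\mathbb L$ with $|Z|\leq6K^2|\Gamma|$, and disjoint, possibly empty, intervals $A_u\subseteq[M]$ for $u\in Z$. Levels in some $A_u$ are \emph{fixed}, and the others are \emph{free}.
    \item For each cell $\gamma$, either nothing or a fixed level $j_\gamma$, which is said to be \emph{marked}. In the first case put $\Delta_\gamma=0$. In the second put $\Delta_\gamma=\delta_\gamma(j_\gamma,u)$, where $j_\gamma\in A_u$.
\end{enumerate}
A vector $\q\in\mathcal P\cap\mathbb L^M$ \emph{fits} the template if $\{j:q_j=u\}=A_u$ for all $u\in Z$, and $\delta_\gamma(j,q_j)\leq\Delta_\gamma$ for all cells $\gamma$ and free levels $j$. Its \emph{signature} is the integer vector
\begin{equation}
    \Biggl(\sum_{j}\Bigl\lceil\frac{Md_jq_j}{h}\Bigr\rceil,\
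    \biggl(\sum_{j\text{ free}}\Bigl\lceil\frac{M\delta_\gamma(j,q_j)}{\Delta_\gamma}\Bigr\rceil\biggr)_{\gamma\in\Gamma}\Biggr),
\end{equation}
where $0/0=0$. For each template and each attainable signature, find a fitting $\q$ with that signature that maximizes $\Psi$. Add to $\mathcal L$ the nonincreasing vector
\begin{equation}
\label{eq:boost}
    q_i^+=3h+\max\bigl(\{q_i\}\cup\{q_j+2Kh:j\geq i,\ j\text{ marked}\}\bigr).
\end{equation}

\emph{Running time.} There are $(nm)^{O(K^2|\Gamma|)}$ templates, and each has at most $(M/h+M+1)(M^2+1)^{|\Gamma|}$ signatures. Both $\Psi$ and the signature are sums over levels. Every constraint involves one level or two consecutive levels. The maximizers are therefore found by dynamic programming over triples consisting of a level $j$, the value $q_j$ and the partial signature of the first $j$ levels.

\emph{The template of $\p$.} For $u\in\mathbb L$, let $\omega(u)$ be the sum of $d_i$ over the levels with $u\leq p_i<u+2Kh$. Each level contributes to at most $2K$ of these sums, so $\sum_u\omega(u)\leq2K$. Call $u$ \emph{heavy} if $\omega(u)>1/(2K|\Gamma|)$. There are at most $4K^2|\Gamma|$ heavy values. Call a level $j$ \emph{light} if $p_j$ is not heavy.

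For each cell $\gamma$, mark a light level $j_\gamma$ maximizing $\delta_\gamma(j,p_j)$; if no level is light, mark nothing. Let $Z$ consist of the heavy values together with all points of $\mathbb L$ in the intervals $[p_{j_\gamma},p_{j_\gamma}+2Kh)$. Let $A_u=\{j:p_j=u\}$. Then $|Z|\leq4K^2|\Gamma|+2K|\Gamma|$, so this is a template. Every free level is light, so $\p$ fits it.

Let $\q$ be the vector chosen for this template and the signature of $\p$. The two vectors agree on fixed levels. Each coordinate of the signature contains at most $M$ roundings, so
\begin{equation}
\label{eq:compare}
    \mu(\q)\leq\mu(\p)+h,\qquad
    \Psi(\q)\geq\Psi(\p),\qquad
    \delta_\gamma(\q)\leq\delta_\gamma(\p)+\Delta_\gamma\quad(\gamma\in\Gamma).
\end{equation}

\emph{The mean of $\q^+$.} In Equation~\ref{eq:boost}, a marked level $j$ raises only levels $i$ with $q_j\leq q_i<q_j+2Kh$, each by at most $2Kh$. These values lie in $Z$, so $q_i=p_i$ for all such $i$. The cost of marking $j$ is thus at most $2Kh\,\omega(p_j)\leq h/|\Gamma|$. At most $|\Gamma|$ levels are marked. Hence $\mu(\q^+)\leq\mu(\q)+4h\leq\mu(\p)+5h$.

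\emph{The statistic of $\q^+$.} Work on $\mathcal E$, and let $\gamma_b=(b,a_b)$. The first inequality in~(\ref{eq:offsets}) gives
\begin{equation}
    T_\p\leq\Psi(\p)-\sum_b\delta_{\gamma_b}(\p).
\end{equation}
If $q_j\in I_b$, the second gives $V_j(G(q_j^+))\geq V_j(q_j+Kh)-\delta_{\gamma_b}(j,q_j)$. If $j$ is marked, the third gives the stronger bound $V_j(G(q^+_j))\geq V_j(q_j+Kh)$. Whenever $\Delta_{\gamma_b}>0$, the marked level $j=j_{\gamma_b}$ has $q_j\in I_b$ and $\delta_{\gamma_b}(j,q_j)=\Delta_{\gamma_b}$. Summing block by block and using~(\ref{eq:compare}), we obtain
\begin{equation}
    T_{\q^+}\geq\Psi(\q)-\sum_b\bigl(\delta_{\gamma_b}(\q)-\Delta_{\gamma_b}\bigr)
    \geq\Psi(\p)-\sum_b\delta_{\gamma_b}(\p)\geq T_\p . \qedhere
\end{equation}
\end{proof}

\section{Calculating Bounds}
\label{sec:calc}

It remains to test the members of the list. We compress distributions to their quantiles, an idea used in deterministic approximate counting for knapsack~\cite{svv}.

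\begin{lemma}
\label{lem:tail}
Let $T$ be additive and $\q\in\mathcal P$ rational. In time polynomial in $\mathcal N$, $1/\eta$ and the bit length of $\q$, one can compute a nonincreasing step function $\pi_\q$ with $|\pi_\q(t)-P[T_\q\geq t]|\leq\eta$ for all $t$.
\end{lemma}
\begin{proof}
Truncate $\q$ at $1$, and put $q_0=1$, $N_0=n$ and $W_0=0$. The counts $N_j=N_j(\Y_\q)$ form a Markov chain. Given $N_j=k$, the count $N_{j+1}$ is binomial with parameters $k$ and $q_{j+1}/q_j$, where $0/0=0$.

For $j=M,\dots,0$ we construct an approximation $\nu_{j,k}$ to the law of $\sum_{i\geq j}W_i(N_i)$ for the chain started at $N_j=k$. Let $\nu_{M,k}$ be the point mass at $W_M(k)$. For $j<M$, mix the laws $\nu_{j+1,k'}$ with the transition probabilities and translate by $W_j(k)$. Then replace the result by equal masses at its quantiles of orders $i\eta/M$, $i\in[M/\eta]$.

Mixing and translation do not increase the largest error in the distribution functions, and each replacement adds at most $\eta/M$. All masses are multiples of $\eta/M$, and all atoms are sums of at most $M$ values $W_i(k)$, so the computation takes polynomial time. Take $\pi_\q(t)=\nu_{0,n}([t,\infty))$.
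\end{proof}

\begin{theorem}
\label{thm:algorithm}
For every $\epsilon\in(0,1/2)$ there is a deterministic algorithm that, given an instance with additive $T$, runs in time $\mathcal N^{O(\epsilon^{-5}\log^5(1/\epsilon))}$ and returns a value $\hat B(\x)$ with
\begin{equation}
\label{eq:guarantee}
    B_T^*(\x)-\frac{\epsilon}{\sqrt n}\leq\hat B(\x)\leq B_T^*(\x).
\end{equation}
The bound $\hat B$ is valid and consistent with $T$.
\end{theorem}
\begin{proof}
Compute $\mathcal L$ and the functions $\pi_\q$ for $\q\in\mathcal L$. For $t\leq T(1,\dots,1)$ put
\begin{equation}
    \hat\beta(t)=\min\{\mu(\q):\q\in\mathcal L,\ \pi_\q(t)>\alpha-2\eta\}-6h,
\end{equation}
and return $\hat B(\x)=\hat\beta(T(\x))$. The running time follows from Lemmas~\ref{lem:list} and~\ref{lem:tail} and from~(\ref{eq:choice}).

Let $\p$ satisfy $P[T_\p\geq t]>\alpha$; the vector of ones is an example. The vector $\q^+$ of Lemma~\ref{lem:list} has $P[T_{\q^+}\geq t]>\alpha-\eta$, and so $\pi_{\q^+}(t)>\alpha-2\eta$. Hence $\hat\beta(t)\leq\mu(\p)$, and taking the infimum gives $\hat\beta(t)\leq\beta(t)$.

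Conversely, the minimizer $\q$ has $P[T_\q\geq t]>\alpha-3\eta$. By Lemma~\ref{lem:stability},
\begin{equation}
    \beta(t)\leq\mu(\q)+\rho=\hat\beta(t)+6h+\rho\leq\hat\beta(t)+\epsilon/\sqrt n .
\end{equation}
Validity follows from $\hat B\leq B_T^*$. The list does not depend on $t$ and each $\pi_\q$ is nonincreasing, so $\hat\beta$ is nondecreasing. This gives consistency.
\end{proof}

Inequality~\ref{eq:guarantee}, and hence validity, requires only an additive description of the single upper set $\Omega(\x,T)$. It therefore also holds for the boundary-crossing statistics $\min_ig_i(y_{(i)})$ and $\max_ig_i(y_{(i)})$. Their upper sets are those on which $\sum_i\bm 1\{g_i(y_{(i)})\geq t\}$ is at least $n$ and at least $1$, respectively.

\begin{corollary}
\label{cor:continuous}
Let the scores be nondecreasing on $[0,1]$, and let the infimum defining $B_T^*$ range over all distributions on $[0,1]$. Suppose that $T(\x)$ and the scores on the equally spaced grid with $M=\lceil2\sqrt n/\epsilon\rceil$ are given as rationals of total length $\mathcal N$. Then the conclusions of Theorem~\ref{thm:algorithm} hold.
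\end{corollary}
\begin{proof}
Rounding a distribution up to the grid does not decrease $T$ and adds at most $1/M$ to the mean. So the infimum over all distributions lies in $[\beta(t)-1/M,\beta(t)]$, where $\beta$ refers to the grid. Compute $\hat\beta$ with accuracy parameter $\epsilon/2$ and subtract $1/M$.
\end{proof}

\section{Limits of Approximation}

We first observe that monotonicity cannot replace additivity in Theorem~\ref{thm:algorithm}.

\begin{proposition}
Fix $\delta>0$. Unless $\mathrm P=\mathrm{NP}$, no algorithm polynomial in $n$, $m$ and the circuit size approximates $B_T^*(\x)$ to within $n^{-\delta}$ for all monotone $T$ given by Boolean circuits.
\end{proposition}
\begin{proof}
Given a graph on $[M]$, use the equally spaced support and let $n=M\Lambda$. Let $T(\y)=1$ if $N_j(\y)\geq(M-j)\Lambda$ for all $j$ and the set $\{j:N_j(\y)\geq(M-j+1)\Lambda\}$ is a vertex cover. Otherwise let $T(\y)=0$. Take $\x=(1,\dots,1)$. If the smallest cover has size $k$, then $\mu_0=(\binom M2+k)/M^2$. By Proposition~\ref{prop:coarse}, the approximation determines $k$ once $\Lambda$ is a large enough polynomial in $M$.
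\end{proof}

For linear orders this kind of reduction is ruled out by Theorem~\ref{thm:algorithm}, and the hard problem must be placed inside the sampling fluctuations. We arrange that the upper set is essentially a quadrant in the plane of two uniform order statistics, with a small staircase removed from its corner. The area of the staircase counts the violated inequalities in a linear system. Encoding a parameterized problem by opposing knapsack inequalities is an idea used by Kulik and Shachnai~\cite{kulik}. The notation of Definition~\ref{def:params} is not used in this section.

\subsection{From cliques to linear orders}

\begin{definition}
Let $I\geq1$, $L\geq2$, $R\geq3$ and an even $r\geq2$ be integers. The \emph{items} are the numbers $\pm1,\dots,\pm I$. A \emph{selection} is a list $v_1,\dots,v_r$ of items, repetitions allowed, with $\sum_jv_j=0$. A \emph{system} $e$ is a list of integer functions $e_1,\dots,e_{L-1}$ on the items with $|e_i|<R/2$. Its value $\val(e)$ is the minimum, over all selections, of the number of indices $i$ with $\sum_je_i(v_j)<0$.
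\end{definition}

The \emph{reference system} $e^\circ$ has $e^\circ_1\equiv-1$ and all other functions zero, so $\val(e^\circ)=1$.

\begin{lemma}
\label{lem:clique}
Given $k\geq3$ and a simple graph on $[\nu]$ with at least one edge, one can construct in time polynomial in $k$ and $\nu$ a system $e$ with $r=k(k-1)$, $L\leq6k^2$, $I\leq k^2\nu^2$ and $R=2(r+\nu)$, such that $\val(e)=0$ if the graph has a $k$-clique and $\val(e)\geq2$ otherwise.
\end{lemma}
\begin{proof}
A positive item consists of a pair $\{a,b\}\subset[k]$ and an assignment of adjacent vertices, called labels, to $a$ and $b$. Number these items $1,\dots,I$. Negative items carry no pair. For an item $v$ and a pair $\pi$, let $\chi_\pi(v)$ indicate that $v$ carries $\pi$. Consider the following functions.
\begin{enumerate}
    \item For each pair $\pi$, the function $r\chi_\pi-1$.
    \item For each $a\in[k]$, list the $k-1$ pairs containing $a$. For consecutive pairs $\pi,\pi'$ in this list, take $\chi_\pi-\chi_{\pi'}$ multiplied by the item's label for $a$.
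\end{enumerate}
These functions all sum to zero on a selection iff it contains exactly one item for each pair and those items agree on the label of each $a$. In that case the labels form a $k$-clique. Conversely, a clique gives $r/2$ such items, and adjoining their negatives gives a selection. Let $e$ contain two copies of each function and two copies of its negative. Then $L-1=4(\binom k2+k(k-2))$, and any nonzero sum produces two negative sums.
\end{proof}

Let $C_1$ and $Q_0$ be large integers depending only on $\alpha$, to be fixed in Lemma~\ref{lem:gap}. Given a system $e$, put $M=2r$ and $\lambda=1/(C_1rL^3)$. Choose any integer $Q\geq\max\{Q_0,I,M,R,L,1/\lambda\}$, and set
\begin{equation}
    n=3Q^{100},\qquad\Lambda=Q^{60},\qquad\ell=\lceil\lambda\sqrt n\rceil,\qquad\tau=\ell/n .
\end{equation}
Thus $\lambda\leq\tau\sqrt n\leq2\lambda$.

The \emph{anchors} are $\kappa_v=n/3+v\Lambda$ for each item $v$, and $\kappa_*=2n/3$. All are multiples of $\Lambda$. Set $e_0=e_L=0$ and $e_i(*)=0$. For $s\in\{0,\dots,n\}$, let $W(s)=-Mn$ if $s$ is below every anchor. Otherwise let $\kappa_v$ be the largest anchor not exceeding $s$, where $v$ may be $*$, and put
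\begin{equation}
\label{eq:W}
    W(s)=\kappa_v+Ri+e_i(v),\qquad i=\min\{L,\lfloor(s-\kappa_v)/\ell\rfloor\}.
\end{equation}
The quantity $Ri+e_i(v)$ increases with $i$ from $0$ to $RL<\Lambda$. So $W$ is nondecreasing and at most $n$. Note also that $L\ell<\Lambda$.

On the support $S_j=j/M$, define $T(\y)=\sum_jW(N_j(\y))$. Up to an additive constant, this is the linear statistic with the nonnegative integer weights
\begin{equation}
    w_i=M\bigl(W(n-i+1)-W(n-i)\bigr)\leq m^2n .
\end{equation}
Let $\x$ have $r$ counts equal to $\kappa_*+L\ell$, and $r/2$ counts equal to each of $\kappa_1$ and $\kappa_{-1}$. Then $t=T(\x)=rn+rRL$. Write $B(e)=B^*_T(\x)$.

\subsection{Separating the bounds}

\begin{lemma}
\label{lem:gap}
There are constants $C_1,C_2,Q_0$, depending only on $\alpha$, with the following property. If $e$ and $e'$ have the same parameters $I,L,R,r,Q$ and $\val(e')<\val(e)$, then
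\begin{equation}
    B(e')\leq B(e)-\frac{\lambda^2}{4C_2\sqrt n}.
\end{equation}
\end{lemma}
\begin{proof}
The letter $C$ denotes constants that depend only on $\alpha$, and not on $C_1$ or $C_2$. We choose $Q_0$ last. Let $X=U_{(n/3)}-1/3$, $X'=U_{(2n/3)}-2/3$ and $\zeta=Q^{35}/n$. By Lemma~\ref{lem:order} there is an event $\mathcal G$, of probability at least $1-Q^{-3}$, on which $n\sup|D|\leq Q^{55}$ and
\begin{equation}
\label{eq:local}
\begin{aligned}
    |U_{(s)}-s/n-X|&\leq\zeta&&\text{if }|s-n/3|\leq Q^{62},\\
    |U_{(s)}-s/n-X'|&\leq\zeta&&\text{if }|s-2n/3|\leq Q^{62}.
\end{aligned}
\end{equation}
These ranges contain all indices $\kappa_v+i\ell$ with $0\leq i\leq L$. Recall that $N_j(\Y_\p)\geq s$ iff $U_{(s)}\leq p_j$.

\emph{Step 1: an idealized event.} A \emph{configuration} is a selection $v_1,\dots,v_r$ together with real \emph{offsets} $\theta_j,\theta_j'$ for $j\in[r]$. It represents the tail probabilities $\kappa_{v_j}/n+\theta_j$ and $\kappa_*/n+\theta'_j$, arranged in decreasing order. Its mean is $\frac12+\frac1{2r}\sum_j(\theta_j+\theta'_j)$. Put
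\begin{equation}
    i_j=\min\{L,\lfloor(\theta_j-X)/\tau\rfloor\},\qquad
    i'_j=\min\{L,\lfloor(\theta'_j-X')/\tau\rfloor\}.
\end{equation}
The configuration \emph{succeeds} if all these indices are nonnegative and
\begin{equation}
\label{eq:success}
    \sum_j\bigl(Ri_j+e_{i_j}(v_j)+Ri'_j\bigr)\geq rRL .
\end{equation}
Suppose that it succeeds and that $\mathcal G$ holds. After adding $\zeta$ to all offsets, (\ref{eq:local}) shows that the counts are at least $\kappa_{v_j}+i_j\ell$ and $\kappa_*+i'_j\ell$, so that $T\geq t$. Consequently,
\begin{equation}
\label{eq:realize}
    P[\text{success}]>\alpha+Q^{-3}\quad\Longrightarrow\quad B(e)\leq(\text{mean of the configuration})+\zeta .
\end{equation}
If all offsets equal $z/\sqrt n+L\tau$, then success occurs whenever $X,X'\leq z/\sqrt n$. Since $L\tau\leq1/\sqrt n$, Inequality~\ref{eq:dkw} gives $B(e)\leq1/2+C/\sqrt n$.

\emph{Step 2: near-optimal distributions are configurations.} Let $\p\in\mathcal P$ satisfy $p_1\leq1$, $P[T_\p\geq t]>\alpha$ and $\mu(\p)\leq B(e)+1/\sqrt n$. Consider any outcome in $\mathcal G$ with $T_\p\geq t$; such outcomes exist. No count is below all anchors, since $T_\p$ would then be negative. Let $\kappa(j)$ be the largest anchor not exceeding the $j$th count.

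We have $\sum_j\kappa(j)\geq t-MRL>rn-\Lambda$, and so $\sum_j\kappa(j)\geq rn$ by divisibility. The numbers $np_j+Q^{55}-\kappa(j)$ are nonnegative on $\mathcal G$. Their sum is at most
\begin{equation}
    rn+CM\sqrt n+MQ^{55}-\sum_j\kappa(j)\leq2Q^{56}+rn-\sum_j\kappa(j).
\end{equation}
It follows that $\sum_j\kappa(j)=rn$ and that $|np_j-\kappa(j)|\leq2Q^{56}<\Lambda/2$ for all $j$. Thus $\kappa(j)$ is the anchor nearest to $np_j$, and it does not depend on the outcome. Since $MI\Lambda<n/3$, the equality $\sum_j\kappa(j)=rn$ forces exactly $r$ of these anchors to be $\kappa_*$, and forces the items of the other $r$ to sum to zero.

So $\p$ is represented by a configuration. Add $\zeta$ to its offsets, and denote the new offsets by $\theta_j,\theta'_j$. By~(\ref{eq:local}), on each outcome just considered the indices $i_j,i'_j$ are at least the corresponding indices in Equation~\ref{eq:W}. The new configuration therefore has success probability $\Pi>\alpha-Q^{-3}$, and its mean is $\mu(\p)+\zeta$.

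\emph{Step 3: the missing staircase.} Let $\theta=\min_j\theta_j$ and $\theta'=\min_j\theta'_j$, and let $H$ be the joint distribution function of $(X,X')$. Success requires $X\leq\theta$ and $X'\leq\theta'$, so $\theta,\theta'\geq-C/\sqrt n$ by Inequality~\ref{eq:dkw}. The bound on the mean then gives $|\theta|,|\theta'|\leq C/\sqrt n$. Define the capped spread
\begin{equation}
    \sigma=\min\Bigl\{\tau,\ \max_j\max\{\theta_j-\theta,\ \theta'_j-\theta'\}\Bigr\}.
\end{equation}
Then
\begin{equation}
\label{eq:oldmean}
    \mu(\p)+\zeta\geq\frac12+\frac{\theta+\theta'}2+\frac\sigma{2r}.
\end{equation}

Suppose that all $i_j$ equal $i$ and all $i'_j$ equal $i'$, with $0\leq i,i'\leq L$. Inequality~\ref{eq:success} fails exactly when $i+i'<L$, or when $i+i'=L$ and $\sum_je_i(v_j)<0$. All failing pairs have $i,i'<L$, and their number is at least
\begin{equation}
    A=L(L+1)/2+\val(e)\leq L^2 .
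\end{equation}
For each failing pair, the configuration fails whenever
\begin{equation}
    (\theta-X,\theta'-X')\in[i\tau,(i+1)\tau-\sigma)\times[i'\tau,(i'+1)\tau-\sigma).
\end{equation}
Let $f_-$ and $f_+$ be the least and greatest values of the density of $(X,X')$ on the square with center $(\theta,\theta')$ and half-width $(L+2)\tau$. By Lemma~\ref{lem:order}, we have $n/C\leq f_-\leq Cn$ and $f_+\leq(1+CL\lambda)f_-$. Therefore
\begin{equation}
\label{eq:oldprob}
    \Pi\leq H(\theta,\theta')-f_-(\tau-\sigma)^2A .
\end{equation}

\emph{Step 4: a cheaper configuration for $e'$.} Let $\xi=\lambda^2/(C_2\sqrt n)\leq\tau$. Take a selection attaining $\val(e')$. Give all unprimed offsets the value $\theta$, and all primed offsets the value $\theta''=\theta'+\sigma/r-\xi$. For the system $e'$, this configuration succeeds on its whole quadrant except for at most $A-1$ squares of side $\tau$. Its success probability thus satisfies
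\begin{equation}
\label{eq:newprob}
    \Pi'\geq H(\theta,\theta'')-f_+\tau^2(A-1).
\end{equation}
We also have
\begin{equation}
    H(\theta,\theta'')-H(\theta,\theta')\geq\frac{\sqrt n\,\sigma}{Cr}-C\sqrt n\,\xi .
\end{equation}
The first term comes from integrating the joint density over $[\theta-1/\sqrt n,\theta]\times[\theta',\theta'+\sigma/r]$. The second comes from the bound on the density of $X'$ in Lemma~\ref{lem:order}. Subtracting~(\ref{eq:oldprob}) from~(\ref{eq:newprob}) gives
\begin{equation}
    \Pi'-\Pi\geq f_-\tau^2(1-CL^3\lambda)+\sqrt n\,\sigma\Bigl(\frac1{Cr}-CL^2\lambda\Bigr)-C\sqrt n\,\xi .
\end{equation}
For large $C_1$, the first term is at least $\lambda^2/C$ and the second is nonnegative. For large $C_2$, the last term is at most half of the first. Since $\lambda\geq1/Q$, a large $Q_0$ then ensures both $\Pi'>\alpha+Q^{-3}$ and $2\zeta\leq\xi/4$. By~(\ref{eq:realize}) applied to $e'$, and by~(\ref{eq:oldmean}),
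\begin{equation}
    B(e')\leq\frac12+\frac{\theta+\theta''}2+\zeta\leq\mu(\p)+2\zeta-\frac\xi2\leq\mu(\p)-\frac\xi4 .
\end{equation}
Taking the infimum over $\p$ completes the proof.
\end{proof}

ETH is the assertion that, for some $\delta_0>0$, 3-SAT on $N$ variables cannot be decided in time $O(2^{\delta_0N})$.

\begin{theorem}
\label{thm:hard}
Consider deterministic algorithms that approximate $B_T^*(\x)$ for all linear orders on equally spaced supports, with integer weights $0\leq w_i\leq m^2n$.
\begin{enumerate}
    \item For each $\delta>0$, no polynomial-time algorithm has error at most $n^{-1/2-\delta}$ unless $\mathrm P=\mathrm{NP}$.
    \item Under ETH, no polynomial-time algorithm has error $o(1/\sqrt n)$.
    \item Under ETH, there is a $c_0>0$ such that, for all small enough $\epsilon$, no algorithm with error at most $\epsilon/\sqrt n$ runs in time $O(\mathcal N^{c_0\epsilon^{-1/16}})$.
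\end{enumerate}
\end{theorem}
\begin{proof}
Given a graph on $\nu$ vertices and $k\geq3$, construct the system $e$ of Lemma~\ref{lem:clique} and the reference system $e^\circ$ with the same parameters. Here $\lambda\geq k^{-8}/C$. By Lemma~\ref{lem:gap} there is a constant $c_1>0$ such that, with $\epsilon_k=c_1k^{-16}$,
\begin{equation}
\begin{aligned}
    B(e)&\leq B(e^\circ)-3\epsilon_k/\sqrt n&&\text{if the graph has a $k$-clique,}\\
    B(e)&\geq B(e^\circ)+3\epsilon_k/\sqrt n&&\text{otherwise.}
\end{aligned}
\end{equation}
Two approximations with error at most $\epsilon_k/\sqrt n$ therefore decide whether there is a $k$-clique. Both instances are built in time $Q^{O(1)}$, and $Q$ may be any integer above a fixed polynomial in $k$ and $\nu$.

For the first claim, take $Q$ polynomially large so that $n^{-\delta}\leq\epsilon_k$. This decides \textsc{Clique} in polynomial time.

For the others, we use a standard consequence of ETH: there is a $\delta_1>0$ such that, for every large fixed $k$, $k$-\textsc{Clique} has no $O(\nu^{\delta_1k})$-time algorithm. Indeed, ETH gives an exponential lower bound for 3-coloring graphs on $N$ vertices~\cite{ipz}. Splitting the vertices into $k$ groups, and joining compatible colorings of different groups, reduces that problem to $k$-\textsc{Clique} on at most $k3^{\lceil N/k\rceil}$ vertices~\cite[Chapter~14]{cygan}.

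An algorithm with error $o(1/\sqrt n)$ has error at most $\epsilon_k/\sqrt n$ once $Q$ exceeds a constant depending on $k$. If it ran in polynomial time, it would decide $k$-\textsc{Clique} for every fixed $k$ with an exponent independent of $k$. This proves the second claim.

For the third, take $k=\lfloor(c_1/\epsilon)^{1/16}\rfloor$. An algorithm with exponent $a\geq1$ decides $k$-\textsc{Clique} with exponent at most $Ca$, where $C$ is independent of $k$. Hence $a\geq\delta_1k/C$.
\end{proof}

\appendix

\section{Estimates for Uniform Samples}

\begin{proof}[Proof of Lemma~\ref{lem:offsets}]
Let $\mathcal E$ be the event that $\sup|D|\leq Kh$ and that $D$ varies by at most $h$ on the closure of each block. Since $nh^2\geq\eta^2/4$, the first condition fails with probability at most $2e^{-K^2\eta^2/2}\leq\eta/2$.

Because $D$ vanishes on $[1,\infty)$, the second condition concerns only the intervals $[u_0,u_0+1/J]$ with $u_0=(b-1)/J$. Let $N$ be the number of $U_i$ in such an interval. Given $N$, these points are i.i.d.\ uniform in it. Let $D_N$ be their empirical deviation after rescaling to $[0,1]$, with $D_0=0$. For $s\in[0,1]$,
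\begin{equation}
    n\bigl(D(u_0+s/J)-D(u_0)\bigr)=ND_N(s)+(N-n/J)s .
\end{equation}
Since $nh/4\leq n/J$, the Chernoff bound gives $P[|N-n/J|>nh/4]\leq2e^{-nh^2J/48}$. Given $N\leq2n/J$, Inequality~\ref{eq:dkw} bounds the probability of $N\sup|D_N|>nh/4$ by $2e^{-nh^2J/16}$. Outside these events, $D$ stays within $h/2$ of $D(u_0)$ on the interval. So the second condition fails with probability at most $4Je^{-\eta^2J/192}\leq\eta/2$.

On $\mathcal E$, put $a_b=\lceil h^{-1}\sup_{I_b}D\rceil\in[-K,K]$. Then $G(u)\leq u+a_bh$ for $u\in I_b$. Since $3h\leq1/J$, the point $u+3h$ lies in $I_b$ or in the next block. Hence
\begin{equation}
    D(u+3h)\geq\sup\nolimits_{I_b}D-2h\geq(a_b-3)h,
\end{equation}
which is the second inequality of~(\ref{eq:offsets}). The third follows from $D\geq-Kh$.
\end{proof}

\begin{lemma}
\label{lem:order}
Let $n=3Q^{100}$, $\zeta=Q^{35}/n$, $X=U_{(n/3)}-1/3$ and $X'=U_{(2n/3)}-2/3$.
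\begin{enumerate}
    \item For large $Q$, with probability at least $1-Q^{-3}$, both $n\sup|D|\leq Q^{55}$ and~(\ref{eq:local}) hold.
    \item For each $z>0$ there is a $C_z$ such that, for large $Q$, the joint density $f$ of $(X,X')$ satisfies $n/C_z\leq f\leq C_zn$ and $\|\nabla\ln f\|\leq C_z\sqrt n$ on $[-z/\sqrt n,z/\sqrt n]^2$. The density of $X'$ is $O(\sqrt n)$ everywhere.
\end{enumerate}
\end{lemma}
\begin{proof}
By Inequality~\ref{eq:dkw}, the bound on $D$ fails with probability at most $2e^{-2Q^{10}/3}$. The difference of two uniform order statistics whose ranks differ by $d$ has the law of $U_{(d)}$. For $1\leq d\leq Q^{62}$, the event $|U_{(d)}-d/n|>\zeta$ requires one of two binomial variables, each with mean at most $2Q^{62}$, to deviate from its mean by at least $Q^{35}$. By Bernstein's inequality this has probability at most $4e^{-Q^8/5}$. A union bound over the $O(Q^{62})$ indices proves the first claim.

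With $a=n/3$, the density of $(U_{(a)},U_{(2a)})$ at $(u,u')$ is
\begin{equation}
    \frac{n!}{(a-1)!\,(a-1)!\,a!}\,u^{a-1}(u'-u)^{a-1}(1-u')^a .
\end{equation}
By Stirling's formula it is $\Theta(n)$ at $(1/3,2/3)$. The partial derivatives of its logarithm are
\begin{equation}
    \frac{a-1}{u}-\frac{a-1}{u'-u}\qquad\text{and}\qquad\frac{a-1}{u'-u}-\frac{a}{1-u'} .
\end{equation}
Both are $O(z\sqrt n+1)$ on the square, which gives the bounds on $f$. Finally, $U_{(2a)}$ has the $\mathrm{Beta}(2a,a+1)$ law, whose density at the mode is $O(\sqrt n)$ by Stirling's formula.
\end{proof}

\end{document}
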